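\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\tp}{\intercal}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\vect}{vec}

\title{A Short Proof of Optimality for Decentralized LQG Control\\ with Substitutable Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the finite-horizon decentralized LQG problem in which each controller, acting alone, can reproduce the effect of any joint action on the dynamics and the cost. Asghari and Nayyar showed that explicit linear strategies attain the optimal centralized cost in this problem. We give a short proof of their theorem for any number of controllers. Under their assumption, any centralized strategy that is a sum of terms, one for each controller's measurements, can be carried out without communication. Every linear strategy is such a sum. The local filters of the theorem are then obtained by setting the other controllers' measurements to zero in the centralized controller.
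\end{abstract}

\section{Introduction}

Linear strategies can fail to be optimal in a linear quadratic Gaussian (LQG) problem once the controllers have different information \cite{wit}. The best-known positive results restrict the information structure. Partial nestedness restores the optimality of linear strategies \cite{hochu}, and quadratic invariance makes the search over linear controllers convex \cite{qi}.

Asghari and Nayyar \cite{an1} found a condition on the actions that serves a similar purpose. They assume that each controller can substitute for all the others. Their main result \cite[Theorem 2]{an1} gives linear output feedback strategies, in state space form, that use only local information and attain the optimal centralized cost. The proof introduces local filters and shows by forward induction that their states add up to the centralized Kalman estimate. It then defines two families of cost-to-go functions and matches them by a backward induction on conditional expectations, written out for two controllers.

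In this paper, we treat the centralized controller as a map from measurements to actions. Being linear, this map is a sum of terms that each involve one controller's measurements. Each controller computes its own term and applies a substitute for it. The equality of costs is then a single identity, \eqref{eq:key} below, in which no estimator appears. Thus (i) there are no cost-to-go functions or conditional expectations to compare; (ii) no lemma relating the local filters to the centralized estimate is needed; and (iii) the local filters are derived, so they need not be known in advance.

Our argument owes several ideas to earlier work. The substitution matrices are those of \cite{an1}, and the proof outline given there for state feedback already splits a static gain among the controllers. Our contribution is to apply that splitting to the whole measurement history, which settles output feedback by the same step. The later paper \cite{an2} treats dynamic teams as well as this control problem, and it compares team strategies realization by realization \cite[Claim 1]{an2}. A comparison of that kind can already replace the backward induction of \cite{an1}, and we claim no credit for this shortcut. (We did not have the proof in \cite[Section III]{an2} at hand, and it may take this route.) The shortcut still starts from the local filters and tracks their sum through the closed loop, so (ii) and (iii) are what we gain over it. The decomposition of an LQG controller into locally computed parts goes back at least to Speyer \cite{speyer}, in whose scheme the nodes communicate.

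\subsection{Notation}
Superscripts index controllers and subscripts index time. We write $\vect(\cdot)$ for a stack of column vectors, $Y_{1:t}=\vect(Y_1,\ldots,Y_t)$, and $|\cdot|$ for the Euclidean norm. The Moore--Penrose pseudo-inverse of $P$ is $P^\dagger$. We use only the fact that $PP^\dagger$ is the orthogonal projection onto the range of $P$. All functions are Borel measurable.

\section{Substitutable Actions}\label{sec:sub}

Consider $n$ controllers whose joint action $U_t=\vect(U^1_t,\ldots,U^n_t)$ affects a system only through
\[
GU_t=\sum_{i=1}^n G^iU^i_t,\qquad G=\begin{bmatrix}G^1&\cdots&G^n\end{bmatrix}.
\]
That is, the state, the measurement $Y_t=\vect(Y^1_t,\ldots,Y^n_t)$ and the nonnegative stage cost are
\begin{equation}\label{eq:sys}
X_{t+1}=f(X_t,GU_t,W_t),\qquad Y_t=m(X_t,V_t),\qquad c_t=c(X_t,GU_t),
\end{equation}
where $W_t$ and $V_t$ are noise variables. The cost of a strategy is $\mathcal J=\E\sum_{t=1}^T c_t$.

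A strategy is \emph{centralized} if $U_t$ is a function of $\tilde I_t=\{Y_{1:t},U_{1:t-1}\}$. It is \emph{decentralized} if each $U^i_t$ is a function of $I^i_t=\{Y^i_{1:t},U^i_{1:t-1}\}$. Decentralized strategies form a subset of the centralized ones, so a decentralized strategy that attains the optimal centralized cost is optimal in both classes.

\begin{assum}[Substitutability]\label{as}
For every joint action $u$ and every $i$, controller $i$ has an action $v^i$ with $G^iv^i=Gu$.
\end{assum}

Let $\Lambda^i=(G^i)^\dagger G$. By Assumption \ref{as}, the columns of $G$ lie in the range of $G^i$, so the projection $G^i(G^i)^\dagger$ fixes them:
\begin{equation}\label{eq:lam}
G^i\Lambda^i=G.
\end{equation}

\begin{lem}\label{lem}
Under Assumption \ref{as}, for any functions $\varphi^i_t$ with values in the joint action space, the centralized strategy
\[
U_t=\sum_{i=1}^n\varphi^i_t(Y^i_{1:t})
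\]
and the decentralized strategy $U^i_t=\Lambda^i\varphi^i_t(Y^i_{1:t})$ produce the same states, measurements and stage costs for every realization of $X_1$ and the noise.
\end{lem}

\begin{proof}
By \eqref{eq:lam}, for every sequence $y_{1:t}$,
\begin{equation}\label{eq:key}
\sum_{i=1}^n G^i\Lambda^i\varphi^i_t(y^i_{1:t})=G\sum_{i=1}^n\varphi^i_t(y^i_{1:t}).
\end{equation}
So $GU_t$ is the same function of $Y_{1:t}$ under both strategies, and substituting either one into \eqref{eq:sys} gives the same recursion.
\end{proof}

\section{LQG Problem with State Feedback}\label{sec:sf}

\subsection{System Model}\label{sec:model}
The dynamics and stage cost in \cite{an1} are
\begin{equation}\label{eq:lq}
X_{t+1}=AX_t+BU_t+W_t,\qquad c_t=|MX_t+NU_t|^2,
\end{equation}
where $X_1,W_1,\ldots,W_{T-1}$ are independent and Gaussian and each $W_t$ has mean zero. Let $B^i$ and $N^i$ be the column blocks of $B$ and $N$ that multiply $U^i_t$. Then \eqref{eq:lq} has the form \eqref{eq:sys} with
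\begin{equation}\label{eq:G}
G=\begin{bmatrix}B\\N\end{bmatrix},\qquad
G^i=\begin{bmatrix}B^i\\N^i\end{bmatrix},\qquad
\Lambda^i=\begin{bmatrix}B^i\\N^i\end{bmatrix}^\dagger\begin{bmatrix}B\\N\end{bmatrix}.
\end{equation}
For this $G$, Assumption \ref{as} is exactly \cite[Assumption 1]{an1}, and the first block row of \eqref{eq:lam} reads $B^i\Lambda^i=B$.

\subsection{Main Result}
Under state feedback, $X_t=\vect(X^1_t,\ldots,X^n_t)$ and $Y^i_t=X^i_t$. The centralized problem has an optimal strategy of the form $U_t=K_tX_t=\sum_iK^i_tX^i_t$ (see the Appendix).

\begin{theo}[{\cite[Theorem 1]{an1}}]\label{th:sf}
Suppose that Assumption \ref{as} holds, and let $U_t=K_tX_t$ be an optimal centralized strategy. Then $U^i_t=\Lambda^iK^i_tX^i_t$, $i=1,\ldots,n$, is an optimal decentralized strategy, and it attains the optimal centralized cost.
\end{theo}

\begin{proof}
Apply Lemma \ref{lem} with $\varphi^i_t(X^i_{1:t})=K^i_tX^i_t$.
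\end{proof}

\section{LQG Problem with Output Feedback}\label{sec:of}

\subsection{System Model}\label{sec:ofmodel}
Keep \eqref{eq:lq} and \eqref{eq:G}, and let controller $i$ measure $Y^i_t=C^iX_t+V^i_t$. In stacked form, $Y_t=CX_t+V_t$. The vectors $X_1$, $W_t$ and $V_t$ are mutually independent zero-mean Gaussians with covariances $\Sigma_x$, $\Sigma_w$ and $\Sigma_v$.

The theorem is stated in terms of the classical centralized LQG controller,
\begin{equation}\label{eq:cen}
U_t=K_tZ_t,\qquad Z_1=L_1Y_1,\qquad
Z_{t+1}=(I-L_{t+1}C)(AZ_t+BU_t)+L_{t+1}Y_{t+1},
\end{equation}
where $L_t$ is the Kalman gain and $K_t$ is an optimal control gain. The Appendix recalls these gains and checks that the controller is optimal. Their values play no role below. Partition $L_t=\begin{bmatrix}L^1_t&\cdots&L^n_t\end{bmatrix}$ so that $L_tY_t=\sum_iL^i_tY^i_t$.

\subsection{Main Results}

\begin{theo}[{\cite[Theorem 2]{an1}}]\label{th:of}
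Suppose that Assumption \ref{as} holds, and let \eqref{eq:cen} be an optimal centralized strategy. For $i=1,\ldots,n$, let
\begin{gather}
U^i_t=\Lambda^iK_tS^i_t,\label{eq:u}\\
S^i_1=L^i_1Y^i_1,\qquad
S^i_{t+1}=(I-L_{t+1}C)(AS^i_t+B^iU^i_t)+L^i_{t+1}Y^i_{t+1}.\label{eq:s}
\end{gather}
This is an optimal decentralized strategy, and it attains the optimal centralized cost.
\end{theo}

Optimality here is among all decentralized strategies, linear or not. The strategies of both theorems remain available when the controllers are given more information, and no part of $\tilde I_t$ can bring the cost below the centralized optimum. This gives the two corollaries of \cite{an1}.

\begin{cor}
Under Assumption \ref{as}, the strategy of Theorem \ref{th:of} is optimal for every information structure $\hat I^i_t$ with $I^i_t\subseteq\hat I^i_t\subseteq\tilde I_t$ for all $i,t$. Under state feedback, the strategy of Theorem \ref{th:sf} is optimal whenever $\{X^i_t\}\subseteq\hat I^i_t\subseteq\tilde I_t$ for all $i,t$.
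\end{cor}

\subsection{Proof of Theorem \ref{th:of}}
Eliminating $U_t$ from \eqref{eq:cen} leaves a linear recursion driven by the measurements alone:
\begin{equation}\label{eq:io}
Z_1=L_1Y_1,\qquad Z_{t+1}=(I-L_{t+1}C)(AZ_t+BK_tZ_t)+L_{t+1}Y_{t+1}.
\end{equation}
Hence the centralized action $K_tZ_t$ is a linear function of $Y_{1:t}$. Write it as $\sum_iH^i_tY^i_{1:t}$, where the $i$th term is its value when all measurements other than $Y^i_{1:t}$ are set to zero. By Lemma \ref{lem}, the decentralized strategy $U^i_t=\Lambda^iH^i_tY^i_{1:t}$ attains the optimal centralized cost, and so it is optimal.

To compute this strategy, set the other measurements to zero in \eqref{eq:io}, which replaces each $L_tY_t$ by $L^i_tY^i_t$. Call the resulting state $S^i_t$. Then $H^i_tY^i_{1:t}=K_tS^i_t$, which gives \eqref{eq:u}. Since $BK_tS^i_t=B^i\Lambda^iK_tS^i_t=B^iU^i_t$, the recursion for $S^i_t$ is \eqref{eq:s}. \qed

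\begin{rem}
The identity $Z_t=\sum_iS^i_t$ of \cite[Lemma 5]{an1} was not used. For these strategies it follows afterwards from the linearity of \eqref{eq:io}.
\end{rem}

\section{Concluding Remarks}
Under Assumption \ref{as}, a centralized strategy can be decentralized as soon as it is additive across the controllers' measurements. Gaussian noise and quadratic cost serve only to ensure that a linear centralized strategy is optimal. Indeed, under the same assumption, our proof shows that \eqref{eq:cen} and \eqref{eq:u}--\eqref{eq:s} produce identical states and stage costs for arbitrary gains $K_t,L_t$ and arbitrary noise sequences.

\section*{Appendix: The Centralized Controller}
Both theorems start from an optimal centralized controller, which \cite{an1} takes from the classical theory. Textbook statements often require $N^\tp N$ to be positive definite, whereas Assumption \ref{as} makes it singular when $n\ge2$. For completeness, we check that the usual completion of squares (see, e.g., \cite{astrom}) covers this case. Nothing in this appendix involves decentralization or substitutability.

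For output feedback, the Kalman gains are given by $P_1=\Sigma_x$ and
\[
L_t=P_tC^\tp(CP_tC^\tp+\Sigma_v)^{-1},\qquad P_{t+1}=A(I-L_tC)P_tA^\tp+\Sigma_w,
\]
where, as in \cite{an1}, the inverses are taken to exist. We use the Kalman filtering theorem \cite{kv} in the following form. Under any centralized strategy, if $Z_t$ follows the recursion in \eqref{eq:cen}, then $e_t=X_t-Z_t$ is independent of $\tilde I_t$ and has distribution $\mathcal N(0,(I-L_tC)P_t)$. For state feedback, put $Z_t=X_t$ and $e_t=0$.

Set $F_{T+1}=0$ and, for $t=T,\ldots,1$,
\[
Q_t=\begin{bmatrix}M\\F_{t+1}A\end{bmatrix},\qquad
R_t=\begin{bmatrix}N\\F_{t+1}B\end{bmatrix},\qquad
K_t=-R_t^\dagger Q_t,\qquad F_t=(I-R_tR_t^\dagger)Q_t.
\]
Then $Q_tx+R_tu=F_tx+R_t(u-K_tx)$, and the two terms on the right are orthogonal. Therefore
\[
|Mx+Nu|^2+|F_{t+1}(Ax+Bu)|^2=|F_tx|^2+|R_t(u-K_tx)|^2.
\]
Under any centralized strategy, $W_t$ has mean zero and is independent of $(X_t,U_t)$, so
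\[
\E c_t+\E|F_{t+1}X_{t+1}|^2=\E|F_tX_t|^2+\E|R_t(U_t-K_tX_t)|^2+\E|F_{t+1}W_t|^2,
\]
where terms containing $F_{T+1}$ are zero. Likewise, $e_t$ has mean zero and is independent of $(Z_t,U_t)$, so
\[
\E|R_t(U_t-K_tX_t)|^2=\E|R_t(U_t-K_tZ_t)|^2+\E|R_tK_te_t|^2.
\]
Apply these identities successively for $t=T,\ldots,1$. No subtraction is involved, so infinite expectations are allowed. The result is
\[
\mathcal J=\E|F_1X_1|^2+\sum_{t=1}^{T-1}\E|F_{t+1}W_t|^2+\sum_{t=1}^T\E|R_tK_te_t|^2+\sum_{t=1}^T\E|R_t(U_t-K_tZ_t)|^2.
\]
The first three terms are finite and do not depend on the strategy. The last is nonnegative and vanishes for $U_t=K_tZ_t$, which is therefore optimal.

\end{document}
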